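# On an exact continuous reformulation of a class of pessimistic MPECs

Claude

*Autonomous unpublished manuscript*

The pessimistic value function of a mathematical program with equilibrium constraints (MPEC) is often discontinuous and need not attain its infimum. We show that, for a class of monotone equilibria, the discontinuities can be removed exactly by a change of the Leader's variables. The Leader's feasible set is a convex polyhedron with non-empty interior. The class contains all variational inequalities over polytopes whose operator is an affine function of the Leader's strategy plus a map that is monotone and real-analytic, for instance affine, on the whole space.

For every continuous objective we construct a continuous function of the same number of unconstrained variables. Its infimum is the pessimistic value, and its global minimizers are mapped onto the global relaxed pessimistic solutions. For affine equilibria and Lipschitz objectives it is Lipschitz. For rational affine data and a quadratic objective that is concave in the Followers' variables, it can be evaluated in polynomial time. We also characterize the maximal monotone operators with bounded domain for which this change of variables makes the solution map continuous under every affine coupling.

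**Keywords:** MPEC; pessimistic solution; relaxed solution; value function; monotone operator; Minty parametrization

## 1. Introduction

In many hierarchical decision problems a *Leader* commits to a strategy and the *Followers* then settle in an equilibrium. Such problems are modelled as *mathematical programs with equilibrium constraints* (MPECs) [15], whose abstract form is

$$
\underset{x}{\text{minimize}}\ \ f(x,y)\quad\text{subject to}\quad y\in S(x),\ \ x\in\omega. \tag{1}
$$

Here $\omega\subset\mathbb R^n$ is the Leader's strategy set, $f$ is continuous, and the *solution map* $S[\omega\rightrightarrows\mathbb R^m]$ lists the Followers' equilibria. If these are not unique, one distinguishes the *optimistic* and the *pessimistic* value function,

$$
\mu(x):=\inf_{y\in S(x)}f(x,y),\qquad \vartheta(x):=\sup_{y\in S(x)}f(x,y).
$$

Even when the Follower solves a linear program, $\vartheta$ is in general only upper semicontinuous (usc) and may have no minimizer. Červinka, Matonoha and Outrata [5] therefore introduced *relaxed pessimistic solutions*, which correspond to the local minimizers of the lower semicontinuous (lsc) regularization

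$$
\hat\vartheta(x):=\liminf_{x'\to x,\ x'\in\omega}\vartheta(x').
$$

Two ways of attacking the problem were distinguished in [5], following Dempe [6]. The first minimizes the discontinuous function $\vartheta$ directly. This was done in [5] with derivative-free codes and without a convergence guarantee. Later results on direct search for discontinuous functions obtain local optimality by sampling a neighbourhood densely [3].

The second way relaxes or smooths the lower level and drives a parameter to its limit [2,4,13,16,26]. Convergence to pessimistic solutions is then typically derived under lower semicontinuity of $\vartheta$, as in [2,16]. The optimality conditions of [7] likewise rest on stability assumptions. There are also exact reformulations of pessimistic bilevel programs [11,24,28]. Since they preserve the set of pessimistic solutions, they have no solution when the infimum of $\vartheta$ is not attained.

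The following example suggests another possibility.

**Example 1** Let $0<a<b<1$, $\omega=[0,1]$, $f(x,y)=x-y_1+y_2$ and

$$
S(x)=\{y\in\mathbb R^2\mid 0\in(a-x,\,b-x)+N_{[0,1]^2}(y)\}.
$$

Then $\vartheta(x)=x-1$ on $(a,b)$ and $\vartheta(x)=x$ elsewhere. The infimum $a-1$ is not attained, and it is hidden in an arbitrarily short interval. The graph of $S$ is a staircase on which $z=x+y_1+y_2\in[0,3]$ is a coordinate. In this coordinate the objective reads

$$
\psi(z)=\min\{z,\ a-1+|z-a-1|\}.
$$

This function is Lipschitz with modulus one and does not depend on $b$. It attains the value $a-1$ at $z=a+1$, which corresponds to the relaxed solution $x=a$.

Our aim is to show that this is a general phenomenon. Under Assumptions 6–9 below we construct a Lipschitz surjection $\pi[\mathbb R^n\to\omega]$ and a *continuous* multifunction $R$ with $R(z)\subset S(\pi(z))$. Neither depends on $f$, and for every continuous $f$

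$$
\hat\vartheta(x)=\min_{\pi(z)=x}\psi(z),\qquad\text{where}\quad \psi(z):=\max_{y\in R(z)}f(\pi(z),y). \tag{2}
$$

It is observed at the end of [5] that relaxed solutions are not needed when the solution map is continuous. By (2), every problem of our class can be brought into that situation, with no approximation and no additional variables for the Leader.

The class contains the monotone affine variational inequalities over polytopes considered in [5], with no nondegeneracy condition, and for them $R$ is Lipschitz. It also contains nonlinear equilibria, see Remark 11. Our key hypothesis on the lower-level operator is necessary in the sense of Theorem 18.

The change of variables is a version of Minty's parametrization [14]. The related idea of optimizing over the Follower's response instead of the Leader's prices was used for unique responses in [21]. Minty's parametrization, however, controls only $n$ linear functions of $y$. Our task is to show that the rest of the response, which remains set-valued, also becomes continuous, and to exclude values that the Leader cannot secure. The resulting formula for $\hat\vartheta$ extends the idea behind von Stengel and Zamir's formula for the lowest leader payoff in a bimatrix game [25]. Lipschitz continuity of polyhedral solution maps in the original parameter, under restricted perturbations or inner semicontinuity, was studied in [8,12,18].

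Section 2 describes the class of equilibria, and Section 3 contains the main results. In Section 4 we derive a numerical method with guarantees. Section 5 presents examples, including some that show the limits of the theory. An auxiliary fact on analytic maps is proved in the appendix.

We write $\mathbb B$ for the closed unit ball, $N_\Omega$ for the normal cone map of a convex set $\Omega$, $\operatorname{ext}\Omega$ for its set of extreme points, and $K^\circ$ for the polar of a cone $K$. A multifunction is *polyhedral* if its graph $\operatorname{Gph}$ is a finite union of convex polyhedra. It is *continuous* if it is outer and inner semicontinuous. For a maximal monotone $T[\mathbb R^m\rightrightarrows\mathbb R^m]$ we use the following facts [20, Chapter 12]. Its graph is closed and the sets $T^{-1}(v)$ are convex. Every vector has the form $y+v$ with $v\in T(y)$ (Minty's theorem). If $\operatorname{dom}T$ is bounded, then $T$ is surjective.

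## 2. Problem analysis

We first recall the solution concepts of [5], identifying a relaxed solution with its first component.

**Definition 2** A (*global*) *relaxed pessimistic solution* to (1) is a local (global) minimizer $\hat x$ of $\hat\vartheta$ over $\omega$. A pair $(\tilde x,\tilde y)\in\operatorname{Gph}S$ is an associated *$(\delta,\varepsilon)$-pessimistic solution* if

$$
\hat\vartheta(\tilde x)=\vartheta(\tilde x)=f(\tilde x,\tilde y)\le\hat\vartheta(\hat x)+\varepsilon,\qquad\|\tilde x-\hat x\|<\delta .
$$

We consider equilibria governed by the generalized equation

$$
S(x)=\{y\in\mathbb R^m\mid 0\in h(x)+P^\top H(x,Py)+T(y)\}, \tag{3}
$$

where $P$ is an $l\times m$ matrix. The middle term collects strictly monotone nonlinearities. It may be absent, in which case we put $P=0$. The operator $T$ will have the following property.

**Definition 3** A maximal monotone operator $T$ is *faceted* if, whenever $v\in T(y)\cap T(y+d)$,

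$$
\langle d,v'-v\rangle\le0\quad\text{for all }(y',v')\in\operatorname{Gph}T\text{ close to }(y,v). \tag{4}
$$

Strictly monotone operators satisfy (4) trivially. The principal examples are the following.

**Lemma 4** *Every polyhedral maximal monotone operator is faceted.*

*Proof* A point $(y',v')\in\operatorname{Gph}T$ close to $(y,v)$ lies in a polyhedral piece containing $(y,v)$. Hence $(y,v)+t(y'-y,v'-v)\in\operatorname{Gph}T$ for $t\in(0,1]$. Monotonicity between this point and $(y+d,v)$ gives $\langle d,v'-v\rangle\le t\langle y'-y,v'-v\rangle$. Let $t\downarrow0$. ∎

The next lemma shows that segments in the inverse images of a faceted operator survive perturbations orthogonal to them.

**Lemma 5** *Let $T$ be faceted and $v\in T(y)\cap T(y+d)$. Let $(y_k,v_k)\to(y,v)$ in $\operatorname{Gph}T$, with $\langle d,v_k-v\rangle=0$ for all large $k$. Then for each $t\in(0,1)$ one has $v_k\in T(y_k+td)$ for all large $k$.*

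*Proof* Since $T^{-1}(v)$ is convex, Definition 3 applies at $(y+sd,v)$ with the direction $(1-s)d$ for every $s\in[0,t]$. By compactness there is $\varrho>0$ such that $\langle d,v'-v\rangle\le0$ for all $(y',v')\in\operatorname{Gph}T$ within distance $2\varrho$ of $\Sigma:=[y,y+td]\times\{v\}$.

Choose $J\in\mathbb N$ such that $s:=t/J$ satisfies $s\|d\|\le\varrho$. Take any $k$ with $\|(y_k,v_k)-(y,v)\|\le\varrho$ and $\langle d,v_k-v\rangle=0$. We show by induction that $v_k\in T(y_k+jsd)$ for $j=0,\dots,J$.

Assume this for some $j<J$ and put $w:=y_k+jsd$. Minty's theorem provides $(y',v')\in\operatorname{Gph}T$ with $y'+v'=w+sd+v_k$. With $a:=v'-v_k$ we have $y'-w=sd-a$, and monotonicity gives $\langle sd-a,a\rangle\ge0$. Therefore $\|y'-w\|^2+\|a\|^2\le s^2\|d\|^2$, so $(y',v')$ is within distance $2\varrho$ of $\Sigma$. Consequently,

$$
\|a\|^2\le s\langle d,a\rangle=s\langle d,v'-v\rangle\le0 .
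$$

Thus $a=0$, which means that $v_k\in T(w+sd)$. ∎

Unless stated otherwise, we impose the following assumptions.

**Assumption 6** *$\omega$ is a convex polyhedron with non-empty interior, and there is $r$ such that $\emptyset\ne S(x)\subset r\mathbb B$ for all $x\in\omega$.*

**Assumption 7** *$T$ is maximal monotone. The map $h[\mathbb R^n\to\mathbb R^m]$ is differentiable, and $\nabla h$ is Lipschitz on $\omega$ with modulus $\ell$. The map $H$ is continuous on $\omega\times U$ for a closed set $U\supset P(\operatorname{dom}T)$, each $H(x,\cdot)$ is strictly monotone on $U$, and for some $\gamma\ge0$*

$$
\langle H(x,u)-H(x',u'),u-u'\rangle\ge-\gamma\|x-x'\|^2\quad\text{for all }x,x'\in\omega,\ u,u'\in U. \tag{5}
$$

**Assumption 8** *$T$ is faceted.*

**Assumption 9** *Either $h$ is affine, $h(x)=Dx+q$, or for all $x\in\omega$*

$$
d\in S(x)-S(x),\quad\nabla h(x)^\top d\in\operatorname{span}N_\omega(x)\quad\Longrightarrow\quad d=0. \tag{6}
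$$

Inequality (5) holds with $\gamma=0$ if $H$ does not depend on $x$. It holds with $\gamma=L_H^2/(4\beta)$ if $H$ is Lipschitz in $x$ with modulus $L_H$ and strongly monotone in $u$ with modulus $\beta$.

For $(x,y),(x',y')\in\operatorname{Gph}S$, the monotonicity of $T$ yields

$$
\langle h(x)-h(x'),y-y'\rangle+\langle H(x,Py)-H(x',Py'),Py-Py'\rangle\le0. \tag{7}
$$

Taking $x=x'$, we see that $Py$ has a single value $u(x)$ on $S(x)$. Hence

$$
S(x)=\{y\in T^{-1}(v(x))\mid Py=u(x)\},\qquad v(x):=-h(x)-P^\top H(x,u(x)), \tag{8}
$$

and $S(x)$ is convex. These facts use only Assumption 7. The graph of $S$ is closed, so Assumption 6 implies that $u$ and $v$ are continuous and that $\vartheta$ is usc.

For a nonlinear $h$, condition (6) is generic in the following sense.

**Proposition 10** *Suppose only that Assumption 7 holds, $T$ is polyhedral, $h$ is of class $C^\infty$ and $\omega$ is a convex polyhedron. Then for almost every $q\in\mathbb R^m$, condition (6) holds for the problem with $h+q$ in place of $h$.*

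*Proof* Let $\Xi_i$ be the polyhedral pieces of $\operatorname{Gph}T$ and put $W_i:=\operatorname{aff}\{v\mid(y,v)\in\Xi_i\text{ for some }y\}+\operatorname{rge}P^\top$. For each face $F$ of $\omega$ consider the map $(x,w)\mapsto-h(x)-w$ on $\operatorname{aff}F\times W_i$. By Sard's theorem, almost every $q$ is a regular value of all these maps.

Fix such a $q$, let $x$ lie in the relative interior of $F$, and let $y\pm d\in S(x)$. Then $(y,v(x))\in\Xi_i$ for some $i$, so $-h(x)-q\in W_i$. By regularity,

$$
\nabla h(x)F^0+W_i^0=\mathbb R^m,
$$

where $F^0=N_\omega(x)^\perp$ and $W_i^0$ are the subspaces parallel to $F$ and $W_i$. Apply (4) to $\pm d$. Since $\Xi_i$ is convex and $Pd=0$, we obtain $d\perp W_i^0$. If also $\nabla h(x)^\top d\perp F^0$, then $d=0$. ∎

**Remark 11** Let $\omega$ be a convex polyhedron with non-empty interior and let $C$ be a non-empty polytope. The assumptions cover the following equilibria.

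(a) $0\in Dx+q+My+N_C(y)$, with $M$ positive semidefinite and not necessarily symmetric. Take $T=M+N_C$. This is the setting of [5, Assumption 10].

(b) $0\in Dx+q+G(y)+N_C(y)$, with $G$ monotone and real-analytic on $\mathbb R^m$. See Proposition 26.

(c) The equilibria in (a) and (b) with $Dx$ replaced by any $C^\infty$ function of $x$, for compact $\omega$ and almost every $q$.

(d) The equilibria in (a) with $C$ replaced by $\{y\mid By\le b+Ex\}$, provided $\omega$ is compact and these sets are bounded and satisfy the Slater condition for all $x\in\omega$. Here one appends the multipliers $\lambda$ to $y$ and takes $T(y,\lambda)=(My+B^\top\lambda,\,-By+N_{\{\lambda\ge0\}}(\lambda))$ and $h(x)=(Dx+q,\,Ex+b)$.

## 3. Continuous reformulation

Fix $\tau>0$ such that $\sigma:=1-\tau(\gamma+\ell r)>0$. In cases (a), (b) and (d) of Remark 11 one can take $\tau=\sigma=1$. For $x\in\omega$ define

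$$
\zeta(x,y):=x-\tau\nabla h(x)^\top y,\qquad\Phi(x):=\zeta(x,S(x))+N_\omega(x). \tag{9}
$$

**Lemma 12** *The multifunction $\Phi$ is strongly monotone with modulus $\sigma$. Its inverse $\pi:=\Phi^{-1}$ is a single-valued map of $\mathbb R^n$ onto $\omega$, Lipschitz with modulus $1/\sigma$.*

*Proof* Let $z\in\zeta(x,y)+N_\omega(x)$ and $z'\in\zeta(x',y')+N_\omega(x')$, where $y\in S(x)$ and $y'\in S(x')$. Both $\nabla h(x)(x-x')$ and $\nabla h(x')(x-x')$ differ from $h(x)-h(x')$ by at most $\frac\ell2\|x-x'\|^2$. The monotonicity of $N_\omega$, together with (7) and (5), gives

$$
\begin{aligned}
\langle z-z',x-x'\rangle&\ge(1-\tau\ell r)\|x-x'\|^2+\tau\langle H(x,u(x))-H(x',u(x')),u(x)-u(x')\rangle\\
&\ge\sigma\|x-x'\|^2 .
\end{aligned} \tag{10}
$$

It remains to show that every $z$ lies in the range of $\Phi$. Since $\tau\ell r<1$, the multifunction

$$
(x,y)\mapsto\{\operatorname{Proj}_\omega(z+\tau\nabla h(x)^\top y)\}\times S(x)
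$$

maps $(\omega\cap(x_0+\varrho\mathbb B))\times r\mathbb B$ into itself for any $x_0\in\omega$ and large $\varrho$. By Kakutani's theorem it has a fixed point $(x,y)$, and then $z\in\Phi(x)$. ∎

For $z\in\mathbb R^n$, $x=\pi(z)$ and $\alpha\in(0,1]$ we put

$$
R_1(z):=\{y\in S(x)\mid z-\zeta(x,y)\in N_\omega(x)\}, \tag{11}
$$

$$
R_\alpha(z):=\{y\in S(x)\mid\alpha y+(1-\alpha)y'\in R_1(z)\text{ for some }y'\in S(x)\}, \tag{12}
$$

$$
\psi_\alpha(z):=\max\{f(x,y)\mid y\in R_\alpha(z)\}. \tag{13}
$$

For interior $x$, the sets $R_1(z)$ with $z\in\Phi(x)$ cut $S(x)$ into parallel slices. The Leader cannot force the Followers into an arbitrary slice. The enlargement (12) is designed so that, for $\alpha\le1/(n+1)$, it always contains a slice that can be approached by small deviations from $x$.

**Theorem 13** *Let Assumptions 6–9 hold and $\alpha\in(0,1]$.*

(i) *$R_\alpha$ has non-empty convex compact values and is continuous on $\mathbb R^n$. Hence $\psi_\alpha$ is continuous.*

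(ii) *Suppose in addition that $h$ is affine, $T$ is polyhedral, and $H$ is either absent or Lipschitz and uniformly strongly monotone in its second argument. Then $R_\alpha$ is Lipschitz on $\mathbb R^n$ in the Hausdorff metric. Hence $\psi_\alpha$ is Lipschitz whenever $f$ is Lipschitz on $\omega\times r\mathbb B$.*

*Proof* By Lemma 12, $\emptyset\ne R_1(z)\subset R_\alpha(z)\subset r\mathbb B$. These sets are convex because $\zeta(x,\cdot)$ is affine. The graph of $R_\alpha$ is closed because $S$ is bounded, $\pi$ is continuous, and $S$ and $N_\omega$ have closed graphs. For (i) it thus remains to prove inner semicontinuity. Let $z_k\to z$ and write $x_k=\pi(z_k)$, $x=\pi(z)$, $v_k=v(x_k)$ and $v=v(x)$.

*The case $\alpha=1$.* Under (6) the map $R_1$ is single-valued, hence continuous. So let $h(x)=Dx+q$ and fix $y^*\in R_1(z)$. As the sequence is arbitrary, it suffices to show that $\operatorname{dist}(y^*,R_1(z_k))\to0$ along a subsequence.

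Pick $y_k\in R_1(z_k)$. After passing to a subsequence, $y_k\to y\in R_1(z)$ and $N_\omega(x_k)$ is one fixed polyhedral cone $K$. Put $d:=y^*-y$ and

$$
\nu_k:=z_k-\zeta(x_k,y_k),\qquad\nu:=z-\zeta(x,y),\qquad\nu^*:=z-\zeta(x,y^*)=\nu+\tau D^\top d .
$$

Since $K\ni\nu_k\to\nu$, the vector $\nu$ is normal to $\omega$ at both $x_k$ and $x$. So $\langle\nu,x_k-x\rangle=0$. Using $Pd=0$ and $\nu^*\in N_\omega(x)$, we get

$$
\tau\langle d,v_k-v\rangle=-\tau\langle D^\top d,x_k-x\rangle=-\langle\nu^*,x_k-x\rangle\ge0 .
$$

For large $k$, (4) gives the opposite inequality, so all these terms vanish. In particular, $\nu^*\in N_\omega(x_k)=K$.

Fix $t\in(0,1)$. Lemma 5 and (8) give $y_k+td\in S(x_k)$ for large $k$. Moreover,

$$
z_k-\zeta(x_k,y_k+td)=t\nu^*+(1-t)\Big(\nu+\frac{\nu_k-\nu}{1-t}\Big).
$$

This vector lies in $K$ for large $k$, because $K-\nu$ coincides with a cone near the origin. Thus $y_k+td\in R_1(z_k)$, and $\limsup_k\operatorname{dist}(y^*,R_1(z_k))\le(1-t)\|d\|$. Let $t\uparrow1$.

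*The case $\alpha<1$.* Let $y^+\in R_\alpha(z)$ and choose $y^-\in S(x)$ with $y:=\alpha y^++(1-\alpha)y^-\in R_1(z)$. By the previous case there are $y_k\in R_1(z_k)$ with $y_k\to y$. The vectors $d^\pm:=y^\pm-y$ satisfy $Pd^\pm=0$ and $\alpha d^++(1-\alpha)d^-=0$. By (4), both numbers $\langle d^\pm,v_k-v\rangle$ are non-positive for large $k$, so both vanish.

For $t\in(0,1)$, Lemma 5 and (8) now give $y_k+td^\pm\in S(x_k)$ for large $k$. The combination of these two points with weights $\alpha$ and $1-\alpha$ is $y_k$. Hence $y_k+td^+\in R_\alpha(z_k)$, and letting $t\uparrow1$ completes the proof of (i).

*Proof of* (ii). If $H$ is present, with moduli $L_H$ and $\beta$, then (10) with $\ell=0$ implies

$$
\beta\|u(x)-u(x')\|^2-L_H\|x-x'\|\,\|u(x)-u(x')\|\le\tau^{-1}\|z-z'\|\,\|x-x'\|
$$

for $x=\pi(z)$ and $x'=\pi(z')$. So in either case $\chi(z):=(z,\pi(z),u(\pi(z)),v(\pi(z)))$ is Lipschitz. By (8), $R_\alpha=\mathcal R\circ\chi$, where $\mathcal R(z,x,u,v)$ consists of all $y$ for which there is $y'$ with

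$$
y,y'\in T^{-1}(v),\quad Py=Py'=u,\quad z-x+\tau D^\top(\alpha y+(1-\alpha)y')\in N_\omega(x).
$$

The multifunction $\mathcal R$ is polyhedral. By Robinson's theorem [17], it is locally upper Lipschitz at every point, with one common modulus. Hence there is $\kappa$ such that, for every $z$,

$$
R_\alpha(z')\subset R_\alpha(z)+\kappa\|z'-z\|\mathbb B\quad\text{for all }z'\text{ close to }z .
$$

We conclude by combining this with continuity, as in [12,18]. For a unit vector $c$, the function $z\mapsto\max\{\langle c,y\rangle\mid y\in R_\alpha(z)\}$ is continuous by (i). Its upper Dini derivatives in unit directions are at most $\kappa$, so it is Lipschitz with modulus $\kappa$. Since the values of $R_\alpha$ are convex and compact, (ii) follows. ∎

To relate $\psi_\alpha$ to $\hat\vartheta$, we need to know what a small deviation achieves.

**Lemma 14** *Let $z\in\Phi(x)$ and $e\in N_\omega(x)^\circ$. Then $x+te\in\omega$ for small $t>0$, and*

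$$
\limsup_{t\downarrow0}\vartheta(x+te)\le\max\{f(x,y)\mid y\in S(x),\ \langle e,\zeta(x,y)-z\rangle\ge0\}. \tag{14}
$$

*Proof* The first claim holds because $\omega$ is polyhedral. Let $y_t\in S(x+te)$ attain $\vartheta(x+te)$. Since $\Phi$ is monotone,

$$
\langle e,\zeta(x+te,y_t)-z\rangle\ge0 . \tag{15}
$$

The points $y_t$ are bounded, and by (15) all their cluster points as $t\downarrow0$ are feasible on the right-hand side of (14). ∎

We can now prove that the reformulation is exact.

**Theorem 15** *Let Assumptions 6–9 hold and $\alpha\in(0,1]$. Suppose that $\alpha\le1/(n+1)$, or that $f(x,\cdot)$ is quasiconcave on $S(x)$ for all $x\in\omega$. Then for every $x\in\omega$*

$$
\hat\vartheta(x)=\min_{\pi(z)=x}\psi_\alpha(z)=\min_{z\in\operatorname{ext}\Phi(x)}\ \max\{f(x,y)\mid y\in S(x),\ \zeta(x,y)=z\}, \tag{16}
$$

*and both minima are attained at a point of $\zeta(x,S(x))$.*

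*Proof* The set $\Phi(x)=\pi^{-1}(x)$ is closed and convex. Its recession cone $N_\omega(x)$ contains no line, because $\omega$ has non-empty interior.

First let $z\in\operatorname{ext}\Phi(x)$ and $y\in R_\alpha(z)$. Then $z=\alpha\zeta(x,y)+(1-\alpha)\zeta(x,y')+\nu$ with $y'\in S(x)$ and $\nu\in N_\omega(x)$. As $z\pm\nu\in\Phi(x)$, extremality gives $\nu=0$, and then $\zeta(x,y)=z$. Therefore

$$
R_\alpha(z)=R_1(z)=\{y\in S(x)\mid\zeta(x,y)=z\}\quad\text{for }z\in\operatorname{ext}\Phi(x). \tag{17}
$$

Suppose that $z$ is even exposed, i.e. it is the unique maximizer of some $\langle e,\cdot\rangle$ over $\Phi(x)$. Then $e\in N_\omega(x)^\circ$, and the feasible set in (14) is $R_1(z)$. Hence $\hat\vartheta(x)\le\psi_1(z)$. Every extreme point of a closed convex set is a limit of exposed points [19, Theorem 18.6], and $\psi_1$ is continuous. Thus

$$
\hat\vartheta(x)\le\psi_1(z)\quad\text{for all }z\in\operatorname{ext}\Phi(x). \tag{18}
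$$

Next let $z\in\Phi(x)$ be arbitrary. A closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points [19, Theorem 18.5]. By Carathéodory's theorem,

$$
z=\sum_{i=0}^n\lambda_iz_i+\nu,\qquad z_i\in\operatorname{ext}\Phi(x),\quad\nu\in N_\omega(x),\quad\lambda_i\ge0,\quad\sum_{i=0}^n\lambda_i=1 .
$$

Choose $y_i\in R_1(z_i)$ with $f(x,y_i)=\psi_1(z_i)$. By (17), $\bar y:=\sum_i\lambda_iy_i\in R_1(z)$.

If $\alpha\le1/(n+1)$, then $\lambda_j\ge\alpha$ for some $j$. So $\bar y=\alpha y_j+(1-\alpha)y'$ with $y'\in S(x)$, that is, $y_j\in R_\alpha(z)$. If instead $f(x,\cdot)$ is quasiconcave, then $f(x,\bar y)\ge\min_if(x,y_i)$. In both cases, by (18),

$$
\psi_\alpha(z)\ge\min_i\psi_1(z_i)\ge\hat\vartheta(x). \tag{19}
$$

Finally, take $x_k\to x$ in $\omega$ with $\vartheta(x_k)\to\hat\vartheta(x)$, and pick $y_k\in S(x_k)$. Along a subsequence, the points $\zeta(x_k,y_k)\in\Phi(x_k)$ converge to some $z\in\Phi(x)$. Since $\psi_\alpha(\zeta(x_k,y_k))\le\vartheta(x_k)$, the continuity of $\psi_\alpha$ gives $\psi_\alpha(z)\le\hat\vartheta(x)$. For this $z$, equality holds throughout (19). Together with (17) and (18), this proves the theorem. ∎

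**Corollary 16** *Under the assumptions of Theorem 15 the following statements hold.*

(i) *$\inf_{\mathbb R^n}\psi_\alpha=\inf_\omega\vartheta$, and $\pi(\operatorname{argmin}\psi_\alpha)$ is the set of global relaxed pessimistic solutions. If $\omega$ is compact, $\psi_\alpha$ attains its infimum on the compact set $\zeta(\operatorname{Gph}S)$.*

(ii) *A point $\hat x\in\omega$ is a relaxed pessimistic solution if and only if every minimizer of $\psi_\alpha$ over $\pi^{-1}(\hat x)$ is a local minimizer of $\psi_\alpha$ on $\mathbb R^n$.*

*Proof* Statement (i) follows from (16) and $\inf\hat\vartheta=\inf\vartheta$.

If $\hat x$ is a relaxed solution and $z$ minimizes $\psi_\alpha$ over $\pi^{-1}(\hat x)$, then $\psi_\alpha(z')\ge\hat\vartheta(\pi(z'))\ge\hat\vartheta(\hat x)=\psi_\alpha(z)$ for $z'$ near $z$.

Conversely, suppose that $x_k\to\hat x$ and $\hat\vartheta(x_k)<\hat\vartheta(\hat x)$. Choose $z_k\in\zeta(x_k,S(x_k))$ with $\psi_\alpha(z_k)=\hat\vartheta(x_k)$. A cluster point $z$ of this bounded sequence satisfies $\pi(z)=\hat x$ and $\psi_\alpha(z)=\hat\vartheta(\hat x)$, and it is not a local minimizer. ∎

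**Remark 17** The function $\psi_\alpha$ may have further local minimizers, which do not minimize it over their own fibre $\pi^{-1}(x)$. The same happens when an optimistic MPEC is minimized jointly in $(x,y)$.

Every $y\in S(x)$ belongs to $R_1(\zeta(x,y))$. Replacing max by min in (13) therefore gives a continuous reformulation of the optimistic problem as well. For the same reason, $\hat\vartheta=\mu$ when (6) holds and $f(x,\cdot)$ is quasiconcave.

We close this section by showing that Definition 3 is exactly what the construction needs.

**Theorem 18** *For an arbitrary maximal monotone operator $T$ with bounded domain, the following are equivalent.*

(a) *$T$ is faceted.*

(b) *For all $n$, $D$ and $q$, the map $R_1$ associated with $S(x)=T^{-1}(-Dx-q)$, $\omega=\mathbb R^n$ and $\tau=1$ is continuous.*

*Proof* Since $T$ is surjective, the problems in (b) satisfy Assumptions 6, 7 and 9. Lemma 12 did not use Assumption 8, so $R_1$ is well defined. By Theorem 13, (a) implies (b).

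Assume (b). Let $v\in T(y)\cap T(y+d)$ with $d\ne0$, and let $(y_k,v_k)\to(y,v)$ in $\operatorname{Gph}T$. Take $n=m$ and $q=-v$, and let $D$ be the orthogonal projector onto $d^\perp$. Then $y+d\in R_1(-Dy)$ and $z_k:=D(v-v_k-y_k)\to-Dy$. By (b) there are $\tilde y_k\in R_1(z_k)$ with $\tilde y_k\to y+d$.

We have $\pi(z_k)=z_k+D\tilde y_k\in d^\perp$, and so $\tilde v_k:=v-z_k-D\tilde y_k\in T(\tilde y_k)$. Note that

$$
D(\tilde v_k-v_k)=-D(\tilde y_k-y_k),\qquad\langle d,\tilde v_k\rangle=\langle d,v\rangle .
$$

Splitting the scalar product along $d^\perp$ and $d$, we obtain

$$
0\le\langle\tilde y_k-y_k,\tilde v_k-v_k\rangle=-\|D(\tilde y_k-y_k)\|^2-\frac{\langle d,\tilde y_k-y_k\rangle}{\|d\|^2}\,\langle d,v_k-v\rangle .
$$

The fraction tends to one. Hence $\langle d,v_k-v\rangle\le0$ for large $k$, which proves (4). ∎

## 4. Numerical method

We keep the division into an outer and an inner problem used in [5], but apply the outer solver to $\psi_1$ instead of $\vartheta$. In this section Assumptions 6–9 hold, $\omega$ is compact, $T$ is polyhedral and $f(x,\cdot)$ is concave on $\mathbb R^m$.

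To evaluate $\psi_1(z)$, one first obtains $x=\pi(z)$ from any solution of the equilibrium problem

$$
0\in\zeta(x,y)-z+N_\omega(x),\qquad y\in S(x). \tag{20}
$$

One then solves the inner problem

$$
\underset{y}{\text{maximize}}\ \ f(x,y)\quad\text{subject to}\quad y\in S(x),\ \ z-\zeta(x,y)\in N_\omega(x). \tag{21}
$$

By (8), $S(x)$ is a polytope, so (21) is a concave maximization under linear constraints. Its last constraint therefore has a Lagrange multiplier $e\in N_\omega(x)^\circ$, which satisfies

$$
f(x,y)+\langle e,\zeta(x,y)-z\rangle\le\psi_1(z)\quad\text{for all }y\in S(x). \tag{22}
$$

This multiplier is the direction in which the Leader should deviate from $x$.

**Data:** A tolerance $\eta>0$.

**Step 1:** Find $z$ with $\psi_1(z)\le\min\psi_1+\eta$.

**Step 2:** Compute $x=\pi(z)$ and a multiplier $e$ satisfying (22).

**Step 3:** Take the first $t\in\{1,\frac12,\frac14,\dots\}$ such that $\bar x:=x+te\in\omega$, $t\|e\|<\eta$ and $\vartheta(\bar x)<\psi_1(z)+\eta$.

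**Step 4:** For $j=1,2,\dots$ draw $\tilde x$ uniformly from $\omega\cap(\bar x+2^{-j}\eta\mathbb B)$ until $\vartheta(\tilde x)<\psi_1(z)+\eta$. Return $\tilde x$ and a maximizer $\tilde y$ of $f(\tilde x,\cdot)$ over $S(\tilde x)$.

Step 4 serves only to obtain the equality $\hat\vartheta(\tilde x)=\vartheta(\tilde x)$ required in Definition 2.

**Theorem 19** *Under the assumptions of this section the following statements hold.*

(i) *For every $z\in\mathbb R^n$, Steps 2–4 terminate. The output satisfies $\|\tilde x-\pi(z)\|<2\eta$ and, with probability one, $\hat\vartheta(\tilde x)=\vartheta(\tilde x)<\psi_1(z)+\eta$.*

(ii) *Let $\delta,\varepsilon>0$. For all sufficiently small $\eta$, the method returns with probability one a $(\delta,\varepsilon)$-pessimistic solution associated with a global relaxed solution.*

(iii) *Let $\psi_1$ be Lipschitz with modulus $L$, and let $\zeta(\operatorname{Gph}S)$ lie in a given ball of radius $\rho$. Then Step 1 can be carried out with at most $(1+2L\rho/\eta)^n$ evaluations, and it certifies that $\psi_1(z)-\eta\le\inf_\omega\vartheta\le\psi_1(z)$.*

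*Proof* By (14) and (22), $\limsup_{t\downarrow0}\vartheta(x+te)\le\psi_1(z)$. So Step 3 terminates, and Step 4 terminates because $\vartheta$ is usc. A monotone operator on $\mathbb R^n$ is multi-valued only on a null set [27]. If $\Phi(\tilde x)=\{\tilde z\}$, then $R_1(\tilde z)=S(\tilde x)$, and (16) gives $\hat\vartheta(\tilde x)=\vartheta(\tilde x)$. This proves (i).

By Corollary 16, the output satisfies $\vartheta(\tilde x)<\min\hat\vartheta+2\eta$. Since $\hat\vartheta$ is lsc and $\omega$ is compact, for small $\eta$ every such point is at distance less than $\delta$ from $\operatorname{argmin}\hat\vartheta$. This proves (ii).

For (iii), evaluate $\psi_1$ on an $(\eta/L)$-net of the ball with at most $(1+2L\rho/\eta)^n$ points, take the best point and use Corollary 16. ∎

**Remark 20** No bound like (iii) holds for deterministic methods that only evaluate $S$ or $\vartheta$ at points of their choice. Consider the family in Example 1, where $L=1$. Answer $S(x)=\{(0,0)\}$ for $x<\frac12$ and $S(x)=\{(1,1)\}$ otherwise. When the method stops, choose $a<b<\frac12$ to the right of all queried or returned points below $\frac12$. The answers are then correct, and the error exceeds $\frac12$.

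For larger $n$, Step 1 can be replaced by a local method for Lipschitz functions, such as those in [1,9], whenever $\psi_1$ is Lipschitz. Their guarantees concern stationarity of $\psi_1$ rather than optimality. Statement (i) still applies to whichever point they return.

For affine equilibria, passing between the two formulations costs only polynomial time.

**Theorem 21** *Consider the equilibrium of Remark 11(a), with $C=\{y\mid By\le b\}$ and $\tau=1$. Let $f$ be a polynomial of degree at most two, concave in $y$. Suppose that the problem data, $z$ and $\eta$ are rational. Then $\pi(z)$, $\psi_1(z)$ and the point $\bar x$ of Step 3 can be computed in time polynomial in their encoding length.*

*Proof* A solvable monotone affine variational inequality is solved by minimizing the complementarity gap over the remaining Karush–Kuhn–Tucker (KKT) conditions. This is a convex quadratic program, and such programs are exactly solvable in polynomial time [10]. Problem (20) is of this type, because its operator $(x-z-D^\top y,\ Dx+q+My)$ is monotone. We thus obtain $x=\pi(z)$ and a KKT pair $(\bar y,\bar\lambda)$ of the lower level at $x$.

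For every $(y,\lambda)$ with $Dx+q+My+B^\top\lambda=0$, $By\le b$ and $\lambda\ge0$, one has

$$
\langle\lambda,b-By\rangle=\langle M(y-\bar y),y-\bar y\rangle+\langle\lambda,b-B\bar y\rangle+\langle\bar\lambda,b-By\rangle .
$$

The three terms on the right are non-negative, and the first vanishes exactly when $(M+M^\top)(y-\bar y)=0$. So $S(x)$ is the projection of an explicit polyhedron of polynomial size. Hence the value of (21) and a multiplier $e$ are computable in polynomial time. The same holds for $\vartheta$ at any rational point.

It remains to count the trials in Step 3. Below, $\Lambda$ denotes numbers whose logarithms are polynomially bounded in the input length. The bounds are the standard size estimates for rational linear systems [22, Chapter 10].

We have $x+te\in\omega$ for $0\le t\le1/\Lambda$. For each active set, the KKT system at $x+te$ is linear in $(t,y,\lambda)$. The least $t\ge0$ for which it is solvable, if there is one, is therefore either zero or larger than $1/\Lambda$. So for $0<t\le1/\Lambda$, every $y_t\in S(x+te)$ comes from a system that is also solvable at $t=0$. By Hoffman's error bound there is $y\in S(x)$ with $\|y-y_t\|\le\Lambda t$. Now (22) and (15) give

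$$
f(x+te,y_t)\le\psi_1(z)-\langle e,\zeta(x+te,y_t)-z\rangle+\Lambda t\le\psi_1(z)+\Lambda t .
$$

Step 3 thus ends after polynomially many halvings. ∎

## 5. Examples

In all examples $H$ is absent, and we take $\tau=1$ when applying the construction. The first example revisits a test problem of [5]. The others show that the bound on $\alpha$ is sharp, that $\hat\vartheta$ itself is hard to evaluate, and that Assumptions 8 and 9 cannot be omitted.

**Example 22** ([5, Example 13]) Let $\omega=\mathbb R$, $f(x,y)=(x^2-x)y_1+y_2$, $h(x)=(x,0)$ and $T=N_C$, where $C=\{y\in\mathbb R^2_+\mid y_1\le1,\ y_1+2y_2\le2\}$. The solution map is multi-valued everywhere, and $\vartheta$ jumps at zero. Here $\zeta(x,y)=x-y_1$ and

$$
(\pi(z),\psi_1(z))=\begin{cases}(z+1,\ z^2+z+\tfrac12)&\text{if }z\le-1,\\(0,\ 1+\tfrac z2)&\text{if }-1\le z\le0,\\(z,\ 1)&\text{if }z\ge0.\end{cases}
$$

The minimum $\frac12$ is attained at $z=-1$ and yields the relaxed solution $\hat x=0$. The optimistic value, by contrast, is zero. Inequality (22) holds with $e=-\frac12$, and indeed $\vartheta(te)=\frac12+\frac t2+\frac{t^2}4$ for $t>0$.

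**Example 23** Let $C\subset\mathbb R^n$ be a regular simplex inscribed in the unit sphere. Take $\omega=\mathbb R^n$, $h(x)=x$, $T=N_C$ and $f(x,y)=\|y\|^2$. Every $S(x)$ is a face of $C$, so $\vartheta\equiv1$. On the other hand,

$$
R_\alpha(0)=C\cap\Big(-\frac{1-\alpha}{\alpha}\,C\Big)
$$

contains a vertex of $C$ only if $\alpha\le1/(n+1)$. For every larger $\alpha$ we have $\psi_\alpha(0)<1$, and (16) fails.

**Example 24** Given a graph on $n$ vertices, let $y=(p,w)$, where $w$ is indexed by the edges. Let the Follower minimize $\langle x,p\rangle$ over the polytope

$$
\{(p,w)\mid p\in[0,1]^n,\ -1\le w_{ij}\le-|p_i-p_j|\text{ for all edges }ij\}.
$$

Take $\omega=[-1,1]^n$ and $f=\sum w_{ij}$. By (16), $-\hat\vartheta(0)$ is the size of a maximum cut. So evaluating $\hat\vartheta$ is NP-hard in a class where Theorem 21 evaluates $\psi_1$ in polynomial time.

**Example 25** Let $\omega=[-1,1]$ and consider two problems.

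(a) $h(x)=(-x,1,0)$, $f=y_3$ and $T=N_C$, where $C$ is the closed convex hull of $\{(s,s^2/2,\sin(1/s))\mid0<|s|\le1\}$. Then $\vartheta(x)=\sin(1/x)$ for $x\ne0$. Assumptions 6, 7 and 9 hold.

(b) $h(x)=-\exp(-1/x^2)\sin(1/x)$ with $h(0)=0$, $f=y$ and $T=N_{[-1,1]}$. Assumptions 6–8 hold.

In both problems $\hat\vartheta(x)=\pm1$ whenever $\sin(1/x)=\pm1$. We claim that $\hat\vartheta(x)=\min_{\pi(z)=x}\psi(z)$ cannot hold on $\omega$ for *any* continuous maps $\pi[Z\to\omega]$ and $\psi[Z\to\mathbb R]$ on a compact convex set $Z$ of any finite dimension. Under Assumptions 6–9, Theorem 15 would provide such maps on a ball.

Suppose they exist. Choose $x_j\downarrow0$ with $\sin(1/x_j)=-1$, and $z_j\in Z$ with $\pi(z_j)=x_j$ and $\psi(z_j)=-1$. We may assume that $z_j\to z$. For large $j$ we have $\psi<0$ on the segment $[z,z_j]$. But the image of this segment under $\pi$ contains $[0,x_j]$, and hence a point where $\hat\vartheta=1$. This is a contradiction.

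## 6. Conclusion

For the monotone equilibria described by Assumptions 6–9, the discontinuity of the pessimistic value function can be removed by changing the Leader's variables. The global relaxed pessimistic solutions are the images of the global minimizers of an explicit continuous function on $\mathbb R^n$. For affine equilibria and Lipschitz objectives this function is Lipschitz. Under the assumptions of Section 4, a multiplier of the inner problem turns any of its values into a strategy that secures this value up to a prescribed tolerance.

The reformulation does not remove nonconvexity. It may create additional local minimizers, and its Lipschitz modulus depends on the conditioning of the polyhedral data. If $f$ is not concave in $y$, the inner problem still requires global maximization. We have not tested the method numerically, and a comparison with the approach of [5] would be a natural next step.

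## Appendix

The following auxiliary fact justifies Remark 11(b). It is the monotone counterpart of a known decomposition of convex polynomials, cf. [23], and we include a proof for completeness.

**Proposition 26** *Let $G[\mathbb R^m\to\mathbb R^m]$ be monotone and real-analytic. Then $G(y)=G(0)+Ay+P^\top H(Py)$, where $A$ is skew-symmetric and $H$ is continuous and strictly monotone. The last term may be absent.*

*Proof* The matrices $\nabla G(y)+\nabla G(y)^\top$ are positive semidefinite. Let $K$ be the intersection of their kernels.

Suppose that $\langle G(y+d)-G(y),d\rangle=0$ for some $y$ and $d$. The non-decreasing analytic function $t\mapsto\langle G(y+td),d\rangle$ is then constant on $[0,1]$, hence on $\mathbb R$. Put $a(w):=\langle G(y+w)-G(y),d\rangle$ and $b(t):=(G(y+td)-G(y))/t$. Monotonicity between $y+w$ and $y+td$ gives

$$
t\,\big(\langle b(t),w\rangle+a(w)\big)\le\langle G(y+w)-G(y),w\rangle\quad\text{for all }w\text{ and }t\ne0 .
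$$

Taking for $w$ the coordinate vectors and their negatives shows that $b(t)$ is bounded for $|t|\ge1$. Let $b_\pm$ be cluster points of $b(t)$ as $t\to\pm\infty$. Then $-\langle b_-,w\rangle\le a(w)\le-\langle b_+,w\rangle$ for all $w$. This forces $b_+=b_-$, so $a$ is linear. Thus $\nabla G(\cdot)^\top d$ is constant, and $a(d)=0$ shows that $d\in K$.

Every $d\in K$ satisfies the hypothesis of the preceding paragraph. Hence $\nabla G(y)d=-\nabla G(y)^\top d$ is independent of $y$. Let $A$ be the skew-symmetric part of $\nabla G(0)$ and put $G_0(y):=G(y)-G(0)-Ay$. Then $\nabla G_0(y)d=\nabla G_0(y)^\top d=0$ for all $d\in K$. So $G_0$ is constant along $K$ and takes its values in $K^\perp$.

Let the rows of $P$ form an orthonormal basis of $K^\perp$, and define $H(u):=PG_0(P^\top u)$. Then $G_0(y)=P^\top H(Py)$ and $H$ is monotone. If $\langle H(u)-H(u'),u-u'\rangle=0$, then $P^\top(u-u')\in K\cap K^\perp$, and so $u=u'$. ∎

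The equilibrium in Remark 11(b) therefore has the form (3), with $h(x)=Dx+q+G(0)$ and the polyhedral maximal monotone operator $T=A+N_C$.
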